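\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Xhat}{\widehat{X}}
\newcommand{\Xbar}{\overline{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\d}{\textnormal{d}}
\DeclareMathOperator{\logit}{logit}

\title{Which betting confidence sequences survive drift?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
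Betting confidence sequences (CSs) for a bounded mean are built on martingales, but they assume that the mean is constant. Empirical Bernstein CSs, such as that of Chugg and Ramdas, track a drifting mean, but they are built on strict supermartingales. We determine all statistics which lose nothing in expectation on iid data and remain valid under drift. They are the mixtures over an odds ratio whose prior does not depend on the candidate mean. The universal portfolio is not among them, and we find the sharp rate at which it fails. With the Jeffreys prior and nominal level $\alpha$, its worst-case miscoverage by time $T$ is of order $\min\{1,\alpha T^{3/4}\}$. Multiplying its threshold at a candidate mean $m$ by a constant times $(1+|\logit m|)^{3/4}$ restores validity, and no factor of smaller order does. The characterization extends to vectors and matrices, where the only additional freedom is a divergence-free field acting on the first observation.
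\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be observations in $[0,1]$ with an arbitrary joint law, and let $\mu_t=t^{-1}\sum_{i\le t}\E[X_i|X_1,\dots,X_{i-1}]$. Data-dependent sets $(C_t)$ form a $(1-\alpha)$-confidence sequence (CS) for this moving target if
\begin{equation}
P(\exists t\ge1:\mu_t\notin C_t)\le\alpha .
\end{equation}
The usual construction computes a nonnegative statistic $K_t(m)$ for each candidate mean $m$ and keeps the candidates with $K_t(m)<1/\alpha$.

When $\mu_t$ is constant, $K_t(m)$ can be the wealth of any gambler who bets against the mean being $m$ \cite{wsr,oj}. The gambler may use the past freely, and the expected wealth at the true mean is always one. When $\mu_t$ drifts, the available statistics \cite{hrms,mineiro,cr} look different. They hold a parameter fixed and mix over it, they compare each observation to a forecast, and their expectation is below one even on iid data. Chugg and Ramdas \cite{cr} bring out this contrast. They note that tuning their parameter predictably would require a constant mean, they use the method of mixtures, and they show a plug-in CS losing track of $\mu_t$ in simulations.

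This article asks which of these features are forced. \emph{Can a statistic be valid under drift without losing anything on iid data? If so, must it be a mixture?} We call a statistic \emph{exact} if $\E K_t(m)=1$ for all iid data with mean $m$, and \emph{drift-proof} if $(K_t(\mu_t))$ is an e-process under every law. The closest constructions are recalled in Section~\ref{sec:sota}, and other related work is discussed in Appendix~\ref{sec:related}.

\paragraph{Main results.}
The answer to both questions is yes. Theorem~\ref{thm:main} shows that a statistic is exact and drift-proof if and only if
\begin{equation}\label{eq:intro-mix}
K_t(m)=\int_{[-\infty,\infty]}\prod_{i\le t}\frac{1+(e^\theta-1)X_i}{1+(e^\theta-1)m}\,\rho(\d\theta)
\end{equation}
for a probability measure $\rho$ which does not depend on $m$. The validity of \eqref{eq:intro-mix} follows from a classical argument of Hoeffding \cite{hoeffding}. Our contribution is the converse. It assumes no product form, no symmetry in the observations and no continuity in $m$, and it obtains all three as conclusions.

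Being a mixture for each $m$ separately is therefore not enough. The main example is the universal portfolio CS of Orabona and Jun \cite{oj}, a standard benchmark for constant means, which puts a $\mathrm{Beta}(a,a)$ prior on the bets available at each $m$. Theorem~\ref{thm:up} shows that its worst-case probability of missing $\mu_t$ by time $T$ is of order
\begin{equation}
\min\Big\{1,\ \alpha\sum_{s\le T}s^{-a/2}\Big\}.
\end{equation}
There is a phase transition at $a=2$; see Table~\ref{tab:summary}. For the two standard priors, $a=1/2$ and $a=1$, the miscoverage can be arbitrarily close to one at every level $\alpha$, even for independent observations. Yet the repair is small. For $a<2$, Theorem~\ref{thm:repair} shows that the threshold $1/\alpha$ must be raised by a factor of order $(1+|\logit m|)^{1-a/2}$, and that this suffices.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|c}
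\emph{Statistic} & \emph{Exact?} & \emph{Drift-proof?} & \emph{Miscoverage by time $T$}\\ \hline
Forecast-based \cite{hrms,mineiro,cr} & no & yes & $\le\alpha$\\
Mixtures \eqref{eq:intro-mix} & yes & yes & $\le\alpha$\\
Universal portfolio, $a=1/2$ & yes & no & $\asymp\min\{1,\alpha T^{3/4}\}$\\
Universal portfolio, $a=1$ & yes & no & $\asymp\min\{1,\alpha T^{1/2}\}$\\
Universal portfolio, $a=2$ & yes & no & $\asymp\min\{1,\alpha\log T\}$\\
Universal portfolio, $a>2$ & yes & no & $\asymp\alpha$
\end{tabular}
\caption{Worst-case behavior of the sets $\{m:K_t(m)<1/\alpha\}$ under drift. The constants hidden by $\asymp$ depend only on $a$.}
\label{tab:summary}
\end{table}

We also treat observations in any convex body, including symmetric matrices with eigenvalues in $[0,1]$. In dimension two and above, the analogues of \eqref{eq:intro-mix} are no longer the only exact and drift-proof statistics. Theorem~\ref{thm:general} lists all the others.

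The idea behind the characterization is as follows. Exactness makes the iid laws maximizers of $\E K_\tau(\mu_\tau)$, so a small change in one conditional mean must have no first-order effect. For a betting strategy, this says that the next bet equals $-t^{-1}\partial_m\log K_t(m)$. Every later wealth is then an iterated derivative of the first. Since wealth is nonnegative, the first wealth is completely monotone in suitable coordinates, and Bernstein's theorem produces the prior.

\paragraph{Contributions.}
\begin{enumerate}
\item We characterize the exact and drift-proof statistics for bounded scalars, vectors and matrices. For scalar betting strategies which go bankrupt at the true mean, we show that coverage alone forces the same form.
\item We determine, up to constants, the worst-case miscoverage of the universal portfolio CS under drift, for every symmetric Beta prior, level and horizon.
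\item We give a threshold of optimal order under which this CS is valid for arbitrary drift.
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:nsm} introduces the supermartingale inside \eqref{eq:intro-mix}, and Section~\ref{sec:rigid} states the characterization. Section~\ref{sec:up} studies the universal portfolio. Section~\ref{sec:matrix} covers vectors and matrices. The longer proofs are in Appendix~\ref{sec:proofs}.

\subsection{State-of-the-art CSs for constant and drifting means}
\label{sec:sota}

A \emph{betting strategy} \cite{wsr} chooses predictable bets $\lambda_i(m)\in[-\frac1{1-m},\frac1m]$ and has wealth
\begin{equation}\label{eq:betting}
K_t(m)=\prod_{i\le t}\big(1+\lambda_i(m)(X_i-m)\big).
\end{equation}
Every such wealth is exact. One example is the universal portfolio \cite{cover,co,oj},
\begin{equation}\label{eq:up}
U_t(m):=\int_0^1\prod_{i\le t}\Big(q\frac{X_i}{m}+(1-q)\frac{1-X_i}{1-m}\Big)\pi_a(\d q),\qquad \pi_a=\mathrm{Beta}(a,a).
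\end{equation}
For $a=1/2$ (the Jeffreys prior), Cover and Ordentlich \cite{co} prove that on every data sequence
\begin{equation}\label{eq:regret}
\max_{-1/(1-m)\le\lambda\le1/m}\ \prod_{i\le t}\big(1+\lambda(X_i-m)\big)\le2\sqrt{t+1}\;U_t(m).
\end{equation}

For a drifting mean, fix $|\xi|<1$ and predictable forecasts $\Xhat_i\in(0,1)$, and let $\psi_E(x)=-\log(1-x)-x$. Chugg and Ramdas \cite{cr} mix the left side of
\begin{equation}\label{eq:forecast}
\prod_{i\le t}e^{\xi(X_i-m)-\xi^2\psi_E(|X_i-\Xhat_i|)}\ \le\ \prod_{i\le t}e^{\xi(\Xhat_i-m)}\big(1+\xi(X_i-\Xhat_i)\big)
\end{equation}
over $\xi$. The inequality is their modified Fan's inequality. The right side is the supermartingale of Mineiro \cite{mineiro}, which also dominates that of Howard et al.\ \cite{hrms}. All three are drift-proof. None is exact for $\xi\ne0$: at the true mean, the $i$th factor on the right has conditional expectation $e^{x}(1-x)$ with $x=\xi(\Xhat_i-m)$, and this is less than one unless $x=0$.

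\subsection{Notation and conventions}

Write $x^t=(x_1,\dots,x_t)$ and $\calF_t=\sigma(X^t)$. Let $p_t=\E[X_t|\calF_{t-1}]$ and $A_t=\sum_{i\le t}p_i$, so that $\mu_t=A_t/t$. A \emph{law} is any distribution of $(X_t)$ with $0<p_1<1$; this convention keeps $\mu_t$ in $(0,1)$. We put $\logit m=\log(m/(1-m))$.

A \emph{statistic} is a sequence of Borel functions $K_t:[0,1]^t\times(0,1)\to[0,\infty)$, with $K_0=1$. We abbreviate $K_t(X^t;m)$ to $K_t(m)$. A statistic is
\begin{itemize}
\item \emph{exact} if $\E K_t(m)=1$ for all $t$ whenever the data are iid with mean $m\in(0,1)$;
\item \emph{drift-proof} if $\E K_\tau(\mu_\tau)\le1$ for all laws and all bounded stopping times $\tau\ge1$.
\end{itemize}
Stopping at the first crossing of $1/\alpha$ shows that a drift-proof statistic yields a $(1-\alpha)$-CS for $\mu_t$. The letters $c,C$ denote positive constants which depend only on the parameter $a$ in \eqref{eq:up} and may change from line to line.

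\section{A betting supermartingale for drifting means}
\label{sec:nsm}

For $\theta\in\R$, define the \emph{fixed-odds wealth}
\begin{equation}
W_t(\theta,m):=\prod_{i\le t}\frac{1+(e^\theta-1)X_i}{1+(e^\theta-1)m}.
\end{equation}
At $\theta=+\infty$ and $\theta=-\infty$ the factors are their limits, $X_i/m$ and $(1-X_i)/(1-m)$. This is \eqref{eq:betting} with the constant bet $\lambda_\theta(m)=(e^\theta-1)/(1+(e^\theta-1)m)$. On binary data, it is the likelihood ratio for the alternative whose odds are $e^\theta$ times those of $m$.

For any one $m$, the bets $\lambda_\theta(m)$ run through all constant bets. The parametrization matters because it says how the bet should change when $m$ does.

\begin{lemma}\label{lem:nsm}
For every $\theta\in[-\infty,\infty]$ and every law, $(W_t(\theta,\mu_t))_{t\ge1}$ is a nonnegative supermartingale with $\E W_1(\theta,\mu_1)=1$.
\end{lemma}
\begin{proof}
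We have $W_t(\theta,m)=\ell(m)^{-t}\prod_{i\le t}\ell(X_i)$ for an affine function $\ell$ which is positive on $(0,1)$. Thus $\E W_1(\theta,\mu_1)=1$ and
\begin{equation}\label{eq:amgm}
\E[W_{t+1}(\theta,\mu_{t+1})|\calF_t]=W_t(\theta,\mu_t)\,\frac{\ell(\mu_t)^t\,\ell(p_{t+1})}{\ell(\mu_{t+1})^{t+1}} .
\end{equation}
Since $(t+1)\ell(\mu_{t+1})=t\ell(\mu_t)+\ell(p_{t+1})$, the fraction is at most one by the AM--GM inequality.
\end{proof}

This use of AM--GM is due to Hoeffding \cite{hoeffding}. Hultberg et al.\ \cite{hzr} apply the same step to indicators with drifting probabilities.

For a probability measure $\rho$ on $[-\infty,\infty]$, call $K^\rho_t(m):=\int W_t(\theta,m)\rho(\d\theta)$ a \emph{fixed-odds mixture}. It is exact, and it is drift-proof by Lemma~\ref{lem:nsm}. Hence
\begin{equation}
C_t^\rho:=\{m:K_t^\rho(m)<1/\alpha\}
\end{equation}
is a $(1-\alpha)$-CS for $\mu_t$. It is an interval, because $K^\rho_t$ is convex in $m$. It contains the sample mean $\Xbar_t$ whenever $\Xbar_t\in(0,1)$, because $W_t(\theta,\Xbar_t)\le1$ by AM--GM.

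\begin{remark}
Suppose that the forecast in \eqref{eq:forecast} is a constant $\hat x$, and put $\ell(x)=1+\xi(x-\hat x)$. Since $e^{\xi(\hat x-m)}\le1/\ell(m)$, both sides of \eqref{eq:forecast} are at most a fixed-odds wealth. Any CS obtained by mixing them over $\xi$ therefore contains some $C_t^\rho$ on every data sequence.
\end{remark}

\section{Necessity of the method of mixtures}
\label{sec:rigid}

For a constant mean, the gambler may choose a new bet for every history and every $m$. Under drift, all of this freedom reduces to the choice of one prior.

\begin{theorem}\label{thm:main}
A statistic is exact and drift-proof if and only if it equals $K^\rho$ for a probability measure $\rho$ on $[-\infty,\infty]$. The measure $\rho$ is uniquely determined by $K_1$.
\end{theorem}

The proof is in Appendix~\ref{proof:main}. It uses the drift-proof property only for independent observations whose distribution changes once. For an exact statistic, validity under a single change point thus implies validity under every law.

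Theorem~\ref{thm:main} gives three simple ways to see that a betting strategy is not drift-proof. First, the wealth of a drift-proof strategy cannot depend on the order of the observations, as the wealth of the usual plug-in strategies does. Second, its first bet $\lambda_1(m)=\int\lambda_\theta(m)\rho(\d\theta)$ has derivative $-\int\lambda_\theta(m)^2\rho(\d\theta)$. If the first bet is constant on some interval of candidate means, then $\rho=\delta_0$ and the strategy never bets. Third, the first bet determines the whole wealth process. The universal portfolio has the same first bet as $\rho=\frac12(\delta_{-\infty}+\delta_{+\infty})$. That mixture has zero wealth after observing $(0,1)$, whereas $U_2>0$. So $U$ is not drift-proof for any $a$.

\subsection{From e-processes to coverage}

A statistic which is not an e-process might still give a valid CS, since Ville's inequality can be loose. We now rule this out for a large class of strategies. Call a betting strategy \emph{bankrupt} if the following holds for every $m$, every finite initial segment of data and all sufficiently small $\eps>0$: when the segment is continued by iid uniform draws from $\{m-\eps,m+\eps\}$, we have $K_t(m)\to0$ almost surely.

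By results of Wang et al.\ \cite[Theorems 2.1 and 3.1]{war}, a strategy is bankrupt if $\sum_t\lambda_t(m)^2=\infty$ almost surely under these continuations. So is any mixture of constant bets whose prior, which may depend on $m$, has no atom at the zero bet.

\begin{proposition}\label{prop:coverage}
Let $K$ be the wealth of a bankrupt betting strategy. If $K$ is not a fixed-odds mixture, then there is a law under which
\[
P\big(\exists t\ge1:K_t(\mu_t)\ge1/\alpha\big)>\alpha\quad\text{for all sufficiently small }\alpha>0.
\]
\end{proposition}

The proof is in Appendix~\ref{proof:coverage}.

\section{The universal portfolio under drift}
\label{sec:up}

Proposition~\ref{prop:coverage} says that the universal portfolio CS undercovers, but not by how much. Substituting $\theta=\logit q-\logit m$ in \eqref{eq:up} gives
\begin{equation}\label{eq:up-theta}
U_t(m)=\int_\R W_t(\theta,m)\,f(\theta+\logit m)\,\d\theta,\qquad f(u):=\frac{(2\cosh(u/2))^{-2a}}{B(a,a)},
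\end{equation}
where $B$ is the Beta function. Thus $U$ differs from a fixed-odds mixture only in that its prior slides with $m$. As $\mu_t$ moves, prior mass is handed to new values of $\theta$. The next result measures how much of this mass an adversary can collect. Put
\[
H_T:=\sum_{s\le T}s^{-a/2}.
\]

\begin{theorem}\label{thm:up}
Fix $a>0$. For all $\alpha\in(0,1)$ and $T\ge2$,
\begin{equation}
1-e^{-c\alpha H_T}\ \le\ \sup_P P\big(\exists t\le T:U_t(\mu_t)\ge1/\alpha\big)\ \le\ C\alpha H_T,
\end{equation}
where the supremum is over all laws. If $a>2$, then $(U_t/C)_{t\ge1}$ is drift-proof. If $a\le1$, then the supremum tends to one as $T\to\infty$ even when it is restricted to independent observations.
\end{theorem}

The upper and lower bounds are proved in Appendices~\ref{proof:upper} and~\ref{proof:lower}. Informally, the exponent arises as follows. An adversary who doubles the conditional mean at each step reaches a new unit interval of values of $\theta$ each time. To profit from the interval reached at step $s$, she must then move $\mu_t$ so that this interval corresponds to a portfolio weight $q$ with appreciable prior mass. That mass is of order $q^a$. But moving the mean makes \eqref{eq:amgm} lossy, by a factor of about $e^{-sq^2/2}$. The best choice is $q\approx s^{-1/2}$, which earns $s^{-a/2}$.

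\subsection{An optimal correction}

The laws in the lower bound have very small means. This suggests raising the threshold only near the endpoints of $(0,1)$.

\begin{theorem}\label{thm:repair}
Fix $0<a<2$ and let $\beta=1-a/2$.
\begin{enumerate}
\item[(i)] The statistic $U_t(m)/\big(C(1+|\logit m|)^\beta\big)$, $t\ge1$, is drift-proof. Hence, for every $\alpha\in(0,1)$,
\begin{equation}
\Big\{m:\ U_t(m)<\frac{C(1+|\logit m|)^{\beta}}{\alpha}\Big\}
\end{equation}
is a $(1-\alpha)$-CS for $\mu_t$ under every law.
\item[(ii)] Let $\alpha\le1/2$ and let $h:[0,\infty)\to[1,\infty)$ be nondecreasing. If $\{m:U_t(m)<h(|\logit m|)\}$ is a $(1-\alpha)$-CS for $\mu_t$ under every law, then $h(L)\ge cL^\beta/\alpha$ for all sufficiently large $L$.
\end{enumerate}
\end{theorem}

The proof is also in Appendices~\ref{proof:upper} and~\ref{proof:lower}. By part (i), if $\mu_t$ stays in $[\eps,1-\eps]$, then the uncorrected CS has miscoverage at most $C\alpha(1+\log(1/\eps))^\beta$ over an infinite horizon. Extreme means are thus unavoidable in Theorem~\ref{thm:up}.

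\subsection{Explicit constants and asymptotic width}

We have not optimized the constant in Theorem~\ref{thm:repair}. For applications it is simpler to use a fixed-odds mixture with a heavy-tailed prior. Take $a=1/2$, and let $\rho$ have the Cauchy density $2/(\pi(4+\theta^2))$. With $z=\frac12\logit m$ and $y=z+\theta/2$, the ratio of $f(\theta+\logit m)$ to this density is
\[
\frac{1+(y-z)^2}{\cosh y}\le\frac{1+(1+y^2/2)(2+z^2)}{1+y^2/2}\le3+z^2,
\]
by Cauchy--Schwarz. Therefore, on every data sequence,
\begin{equation}\label{eq:cauchy}
C_t^\rho\subseteq\Big\{m:\ U_t(m)<\frac{3+(\logit m)^2/4}{\alpha}\Big\}.
\end{equation}
For instance, within $[0.01,0.99]$ the drift-proof CS at level $\alpha$ lies inside the constant-mean universal portfolio CS at level $\alpha/9$.

Now let the data be iid with mean $\mu$ and variance $\sigma^2>0$, and put $\Delta_t=(1+\eps)\sigma\sqrt{\log(t)/t}$. At $m=\Xbar_t\mp\Delta_t$, a second-order Taylor expansion shows that the constant bet $\pm\Delta_t/\sigma^2$ has log-wealth $(\frac12(1+\eps)^2+o(1))\log t$ almost surely. By \eqref{eq:regret} and \eqref{eq:cauchy}, both points eventually lie outside the interval $C_t^\rho$. Its halfwidth is thus at most $(\sigma+o(1))\sqrt{\log(t)/t}$. This matches the implicit mixture bound of \cite{hrms}, while the closed-form CS of \cite{cr} has the larger constant $\sqrt{2\E\psi_E(|X-\mu|)}$.

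\section{Extension to vectors and matrices}
\label{sec:matrix}

Let the observations take values in a compact convex set $\calX\subset\R^n$, translated so that $0$ lies in its interior $\calX^\circ$. Laws, statistics and their two properties are defined as before, with $\calX$ and $\calX^\circ$ in place of $[0,1]$ and $(0,1)$. Put
\[
\ell_y(x):=1+\ip yx,\qquad \calY:=\{y\in\R^n:\ell_y\ge0\text{ on }\calX\}.
\]
The set $\calY$ is compact, and $\min_{y\in\calY}\ell_y(m)>0$ for each $m\in\calX^\circ$. For symmetric matrices with eigenvalues in $[0,1]$, centered at $I/2$ and given the trace inner product, $\calY$ is the nuclear-norm ball of radius two.

A finite $\R^n$-valued measure $\eta$ on $\calY$ is \emph{divergence-free} if $\int\ip{\nabla\varphi(y)}{\eta(\d y)}=0$ for every polynomial $\varphi$.

\begin{theorem}\label{thm:general}
A statistic on $\calX$ is exact and drift-proof if and only if, for all $t\ge1$,
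\begin{equation}\label{eq:general}
K_t(x^t;m)=\int_\calY\frac{\prod_{i=2}^t\ell_y(x_i)}{\ell_y(m)^t}\,\rho_{x_1}(\d y),\qquad
\rho_x(\d y):=\ell_y(x)\rho(\d y)+\ip{x}{\eta(\d y)},
\end{equation}
where $\rho$ is a probability measure on $\calY$, $\eta$ is divergence-free, and $\rho_x\ge0$ for all $x\in\calX$. The pair $(\rho,\eta)$ is uniquely determined by $K_1$.
\end{theorem}

The proof is in Appendix~\ref{proof:main}. When $\eta=0$, \eqref{eq:general} is a mixture of the wealths $\prod_i\ell_y(X_i)/\ell_y(m)$. If $n=1$, every polynomial is a derivative, so $\eta=0$ is the only possibility.

If $n\ge2$, there are others. Let $\rho$ be uniform on a small circle centered at $0$, let $J$ be the rotation by a right angle in the plane of the circle, and let $\eta(\d y)=Jy\,\rho(\d y)$. Then $\eta$ is divergence-free, because a gradient integrates to zero around a loop. Also $\rho_x=(1+\ip{y+Jy}{x})\rho$ is nonnegative if the radius is small. By uniqueness, the resulting statistic is not a mixture. It does behave as one from the second observation onward, so in no dimension is there room for further adaptive tuning.

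\section{Summary}

A drifting mean need not cost any expected wealth on iid data, but avoiding that cost determines the form of the statistic. For scalars it must be a mixture over the odds ratio with a single prior. The universal portfolio violates this only through a shift of its prior. That shift is enough to destroy coverage when $a\le2$, and for the Jeffreys prior it is offset by a factor of order $(1+|\logit m|)^{3/4}$ in the threshold.

Our results do not classify inexact statistics, and they do not make forecasts obsolete. A fixed-odds mixture ignores the order of the data. When the drift is large and predictable, the forecast-based CSs of \cite{hrms,mineiro,cr} can be much narrower. Theorem~\ref{thm:main} shows that any such use of the order must lose expected wealth under some iid law. The size of the smallest such loss remains open.

\newpage
\appendix

\section{Related Work}
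\label{sec:related}

For a constant conditional mean, the relevant classes are well understood. Every test martingale is a betting wealth \cite{wsr}, and every e-process is dominated by one \cite{clerico,clerico2}. See \cite{rrlk} for the general link between martingales and admissibility. Step~1 of Appendix~\ref{proof:main} is an argument of this kind. These results treat one candidate mean at a time, so they place no constraint on how the bets at different means are related. Our characterization comes from that constraint.

For a drifting mean, the forecast-based approach begins with Howard et al.\ \cite{hrms} and is developed in \cite{mineiro,cr}. Mineiro \cite{mineiro} points out that the betting methods of \cite{wsr} cover a data-dependent weighted average of the conditional means rather than $\mu_t$. Xu et al.\ \cite[Appendix G]{xwr} observe, for sub-Gaussian data, that mixtures remain valid for a null on the average conditional mean while adaptive strategies need not. We know of no earlier converse, and of no earlier analysis of the coverage of the universal portfolio CS for $\mu_t$.

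The classical relative of Theorem~\ref{thm:main} is Widder's representation of positive solutions of the heat equation \cite{widder}, which Robbins and Siegmund \cite{rs} connected to the method of mixtures. There the martingale is assumed to be a function of time and a running sum. Here the statistic may depend on the data in any way, and its structure is derived from validity under drift.

\section{Omitted Proofs}
\label{sec:proofs}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:general}}
\label{proof:main}

We use the Bernstein--Hausdorff--Widder--Choquet theorem in the following form; see \cite[Section 2]{ss}.

\begin{lemma}\label{lem:bhwc}
Let $\Gamma\subset\R^{n+1}$ be an open convex cone. Let $F\in C^\infty(\Gamma)$ satisfy $(-1)^k\partial_{u_1}\cdots\partial_{u_k}F\ge0$ for all $k\ge0$ and $u_1,\dots,u_k\in\Gamma$. Then $F(u)=\int e^{-\ip wu}\nu(\d w)$ for a unique positive measure $\nu$ on the dual cone $\{w:\ip wu\ge0\text{ for all }u\in\Gamma\}$.
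\end{lemma}

We also need an elementary uniqueness statement.

\begin{lemma}\label{lem:unique}
(a) A finite signed measure $\omega$ on $\calY$ with $\int\omega(\d y)/\ell_y(m)=0$ for all $m\in\calX^\circ$ is zero. (b) A finite $\R^n$-valued measure $\eta$ on $\calY$ is divergence-free if and only if $\int\ip{m}{\eta(\d y)}/\ell_y(m)=0$ for all $m\in\calX^\circ$.
\end{lemma}
\begin{proof}
Both integrals are real-analytic in $m$ on the connected set $\calX^\circ$. Each therefore vanishes if and only if all homogeneous terms of its expansion at $0$ vanish. For $k\ge0$ these terms are, respectively,
\[
(-1)^k\int\ip ym^k\omega(\d y)\qquad\text{and}\qquad\frac{(-1)^k}{k+1}\int\big\langle\nabla_y\ip ym^{k+1},\eta(\d y)\big\rangle .
\]
Powers of linear forms span the polynomials, which gives (b). Since $\calY$ is compact, (a) follows from the Stone--Weierstrass theorem.
\end{proof}

We first prove Theorem~\ref{thm:general}. Suppose that $K$ has the form \eqref{eq:general}. Then $\E K_1(\mu_1)=\int\rho_{p_1}(\d y)/\ell_y(p_1)=1$ by Lemma~\ref{lem:unique}(b). For $t\ge1$, the measure $\rho_{X_1}$ is nonnegative and $\calF_t$-measurable. Applying \eqref{eq:amgm} with $\ell=\ell_y$ under the integral shows that $(K_t(\mu_t))$ is a supermartingale, and a martingale when the mean is constant. So $K$ is drift-proof and exact.

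Conversely, let $K$ be exact and drift-proof.

\paragraph{Step 1: $K$ is a betting wealth.}
All distributions in this step have finite support. Fix $t\ge1$, $x^t\in\calX^t$ and $m\in\calX^\circ$. Since $m$ is interior, some distribution $G$ with mean $m$ charges each of $x_1,\dots,x_t$. Let $Q$ be any distribution on $\calX$, let $p$ be its mean, and put $m'=(tm+p)/(t+1)$. Draw the first $t$ observations iid from $G$ and the rest iid from $Q$, and let $\tau=t+\mathbf 1\{X^t=x^t\}$. By exactness,
\begin{equation}\label{eq:perturb}
\E K_\tau(\mu_\tau)=1+P(X^t=x^t)\Big(\E_{X\sim Q}K_{t+1}(x^t,X;m')-K_t(x^t;m)\Big).
\end{equation}
The expression in parentheses is therefore at most zero. Taking $Q=\delta_p$ gives
\begin{equation}\label{eq:onestep}
K_{t+1}\Big(x^t,p;\frac{tm+p}{t+1}\Big)\le K_t(x^t;m)\qquad\text{for all }t\ge1,\ p\in\calX,\ m\in\calX^\circ .
\end{equation}

Now let $Q$ have mean $m$. We have just shown that
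\[
\Delta(x^t,Q):=K_t(x^t;m)-\E_{X\sim Q}K_{t+1}(x^t,X;m)\ge0
\]
for all such $Q$ and all $x^t$. Let $G'=(G+Q)/2$. For iid data from $G'$, exactness at times $t$ and $t+1$ gives $\E\Delta(X^t,G')=0$, so $\Delta(x^t,G')=0$. As $\Delta$ is nonnegative and affine in its second argument, $\Delta(x^t,Q)=0$. For $t=0$ this equality is exactness itself.

Thus the function $k(x)=K_{t+1}(x^t,x;m)$ has the same expectation under every $Q$ with mean $m$. Given $x''=\kappa x+(1-\kappa)x'$ with $x,x'\in\calX$ and $\kappa\in[0,1]$, choose such a $Q$ which charges $x''$. Splitting this atom between $x$ and $x'$ preserves the mean, so $k(x'')=\kappa k(x)+(1-\kappa)k(x')$. Hence $k$ is affine, and $Q=\delta_m$ gives $k(m)=K_t(x^t;m)$. So there are vectors $b_t(x^t;m)$ with
\begin{equation}\label{eq:affine}
K_{t+1}(x^t,x;m)=K_t(x^t;m)+\ip{b_t(x^t;m)}{x-m}\qquad\text{for all }t\ge0 .
\end{equation}
The remaining steps use only \eqref{eq:onestep}, \eqref{eq:affine} and $K\ge0$.

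\paragraph{Step 2: the bet is a gradient.}
Fix $t\ge1$ and $x^t$, which we drop from the notation. Each point of $\calX^\circ$ is the center of an open ball so small that $p=m'+t(m'-m)$ lies in $\calX$ for all $m,m'$ in the ball. With this $p$, \eqref{eq:onestep} and \eqref{eq:affine} give
\begin{equation}\label{eq:subgrad}
K_t(m)\ge K_t(m')-t\ip{b_t(m')}{m-m'} .
\end{equation}
On the ball, $K_t$ is thus a finite supremum of affine functions. It is convex there, and hence continuous. This holds for every $t\ge1$ and every history. Since
\begin{equation}\label{eq:b}
\ip{b_t(x^t;m)}{x}=K_{t+1}(x^t,x;m)-K_{t+1}(x^t,0;m)
\end{equation}
and $\calX$ spans $\R^n$, the function $b_t$ is also continuous in $m$. Using \eqref{eq:subgrad} again with $m$ and $m'$ exchanged,
\[
-t\ip{b_t(m')}{m-m'}\le K_t(m)-K_t(m')\le-t\ip{b_t(m)}{m-m'} .
\]
So $K_t$ is continuously differentiable with $\nabla K_t=-tb_t$. If all the $K_t$ are $C^k$ in $m$, then so are all the $b_t$ by \eqref{eq:b}, and then all the $K_t$ are $C^{k+1}$. By induction they are smooth, and
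\begin{equation}\label{eq:recursion}
K_{t+1}(x^t,x;m)=K_t(x^t;m)-\frac1t\ip{\nabla K_t(x^t;m)}{x-m}\qquad\text{for all }t\ge1.
\end{equation}

\paragraph{Step 3: complete monotonicity.}
On the open convex cone $\Gamma=\{(s,z):s>0,\ z/s\in\calX^\circ\}$, define
\[
F_t(x^t;s,z):=s^{-t}K_t(x^t;z/s).
\]
Let $D_x$ denote the derivative in the direction $(1,x)$. With $m=z/s$, the chain rule and \eqref{eq:recursion} give
\[
D_xF_t(x^t;s,z)=s^{-t-1}\big(-tK_t(x^t;m)+\ip{\nabla K_t(x^t;m)}{x-m}\big)=-tF_{t+1}(x^t,x;s,z).
\]
Iterating,
\begin{equation}\label{eq:iterate}
(-1)^{t-1}D_{x_t}\cdots D_{x_2}F_1(x_1;\cdot)=(t-1)!\,F_t(x^t;\cdot)\ge0 .
\end{equation}
Every vector in $\Gamma$ is a positive multiple of some $(1,x)$ with $x\in\calX$. So Lemma~\ref{lem:bhwc} represents $F_1(x;\cdot)$ as the Laplace transform of a measure $\nu_x$ on the dual cone, which is $\{r(1,y):r\ge0,\ y\in\calY\}$.

Since $F_1$ is homogeneous of degree $-1$, uniqueness gives $\nu_x(rE)=r\nu_x(E)$ for all $r>0$ and all Borel sets $E$. Bounded sets have finite measure because $F_1$ is finite, so $\nu_x(\{0\})=0$. Define the finite measure $\rho_x(E):=\nu_x\{r(1,y):0<r\le1,\ y\in E\}$ on $\calY$. The scaling relation says that $\nu_x=\d r\otimes\rho_x$ in the coordinates $(r,y)$. Integrating out $r$,
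\begin{equation}\label{eq:F1}
F_1(x;s,z)=\int_\calY\frac{\rho_x(\d y)}{s+\ip yz}.
\end{equation}
We insert this into \eqref{eq:iterate}, differentiate under the integral and set $(s,z)=(1,m)$. The result is the first formula in \eqref{eq:general}.

\paragraph{Step 4: the form of $\rho_x$.}
By \eqref{eq:affine}, $K_1(x;m)$ is affine in $x$ and $K_1(m;m)=1$. By \eqref{eq:F1} and Lemma~\ref{lem:unique}(a), $K_1$ determines $\rho_x$, and $x\mapsto\rho_x$ is affine. Write $\rho_x=\rho+\ip x\zeta$ for a vector measure $\zeta$, and put $\eta(\d y)=\zeta(\d y)-y\rho(\d y)$. Then $\rho_x$ has the form stated in \eqref{eq:general}, for a unique pair $(\rho,\eta)$. Finally,
\[
1=K_1(m;m)=\rho(\calY)+\int\frac{\ip m{\eta(\d y)}}{\ell_y(m)}\qquad\text{for all }m\in\calX^\circ.
\]
Taking $m=0$ shows that $\rho$ is a probability measure. Then $\eta$ is divergence-free by Lemma~\ref{lem:unique}(b). This proves Theorem~\ref{thm:general}.

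For Theorem~\ref{thm:main}, take $\calX=[-1/2,1/2]$, so that $\calY=[-2,2]$. A divergence-free measure on $\calY$ annihilates all polynomials, so $\eta=0$. With $y=2\tanh(\theta/2)$, we have $\prod_{i\le t}\ell_y(X_i-\frac12)/\ell_y(m-\frac12)=W_t(\theta,m)$, and \eqref{eq:general} becomes $K^\rho$. \qed

\subsection{Proof of Proposition~\ref{prop:coverage}}
\label{proof:coverage}

A betting wealth is exact and satisfies \eqref{eq:affine}. If it also satisfied \eqref{eq:onestep}, then Steps 2--4 would make it a fixed-odds mixture. So \eqref{eq:onestep} fails for some $t,x^t,m,p$. Let $G$, $m'$ and $\tau$ be as in Step~1. Draw $X^t$ iid from $G$, and set $X_{t+1}=p$ on the event $\{X^t=x^t\}$. By \eqref{eq:perturb}, $\E K_\tau(\mu_\tau)=1+\delta$ for some $\delta>0$.

After time $\tau$, draw the observations iid uniformly from $\{\mu_\tau-\eps,\mu_\tau+\eps\}$. There are finitely many histories up to $\tau$, so one small $\eps$ satisfies the definition of bankruptcy for all of them. Since $\mu_\tau\in\{m,m'\}$, all bets at $\mu_\tau$ are bounded in absolute value by a constant $\Lambda$. We also require $\Lambda\eps<\delta$.

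For $j\ge\tau$ we have $\mu_j=\mu_\tau$. From time $\tau$ on, $K_j(\mu_j)$ is thus a martingale which tends to zero and grows by a factor of at most $1+\Lambda\eps$ per step. Let $1/\alpha$ exceed the finitely many values of $K_\tau(\mu_\tau)$, and stop this martingale when it first reaches $1/\alpha$. The stopped process is bounded by $(1+\Lambda\eps)/\alpha$, and its limit is zero if it is never stopped. By bounded convergence,
\[
1+\delta\le\frac{1+\Lambda\eps}{\alpha}\,P\big(\exists j\ge\tau:K_j(\mu_j)\ge1/\alpha\big).
\]
Hence the probability exceeds $\alpha$. \qed

\subsection{Proof of the upper bounds in Theorems~\ref{thm:up} and~\ref{thm:repair}}
\label{proof:upper}

Both bounds follow from one estimate for the part of \eqref{eq:up-theta} where $\theta$ is large.

\begin{lemma}\label{lem:key}
For a Borel function $w:[1,\infty)\to[0,1]$, define
\begin{align*}
V_t&:=\int_{\log2}^\infty W_t(\theta,\mu_t)\,f(\theta+\logit\mu_t)\,w(e^\theta-1)\,\d\theta,\\
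\Omega(A)&:=\int_1^\infty\min\{vA,(vA)^{-a}\}\,w(v)\,\frac{\d v}{v}.
\end{align*}
Then, for every law and every stopping time $1\le\tau\le T$,
\begin{equation}\label{eq:key}
\E V_\tau\le C+C\,\E\sum_{s\le T}s^{-a/2}\,\frac{p_s}{A_s}\,\Omega(A_s).
\end{equation}
\end{lemma}
\begin{proof}
Put $v=e^\theta-1\ge1$, so that $\d\theta\le\d v/v$, and let $g(z)=z^a/(1+z)^{2a}$. Then
\[
f(\theta+\logit m)=\frac1{B(a,a)}\Big(\frac{(1+v)m(1-m)}{(1+vm)^2}\Big)^a\le Cg(vm).
\]
Next, expand the numerator of $W_t$ by telescoping:
\[
\prod_{i\le t}(1+vX_i)=1+\sum_{s\le t}vX_s\,M_{s,t}(v)\prod_{s<i\le t}(1+vp_i),\qquad M_{s,t}(v):=\prod_{s<i\le t}\frac{1+vX_i}{1+vp_i}.
\]
The term $1$ contributes at most $C\int_0^\infty g(z)\,\d z/z\le C$ to $V_t$.

For the $s$th term, write $z=v\mu_t$ and $\gamma=z/(1+z)$. By concavity, $\log(1+vp_i)\le\log(1+z)+(vp_i-z)/(1+z)$. We sum this over $s<i\le t$, using $\sum_{s<i\le t}(vp_i-z)=sz-vA_s$, and obtain
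\[
g(z)\,\frac{\prod_{s<i\le t}(1+vp_i)}{(1+z)^t}\le\gamma^a(1-\gamma)^a\exp\big\{-s\psi_E(\gamma)-(1-\gamma)vA_s\big\}.
\]
Since $e^{-\psi_E(\gamma)}=(1-\gamma)e^\gamma$ and $\psi_E(\gamma)\ge\gamma^2/2$, we have $e^{-s\psi_E(\gamma)}\le e^{3/2}(1-\gamma)e^{-s\gamma^2/2}$. The right side is therefore at most
\[
e^{3/2}\cdot\gamma^ae^{-s\gamma^2/2}\cdot(1-\gamma)^{1+a}e^{-(1-\gamma)vA_s}\le Cs^{-a/2}\min\{1,(vA_s)^{-1-a}\}.
\]
This bound no longer involves $\mu_t$. We conclude that, on every path,
\[
V_\tau\le C+C\sum_{s\le T}s^{-a/2}\int_1^\infty vX_s\min\{1,(vA_s)^{-1-a}\}\,\mathbf 1\{\tau\ge s\}M_{s,\tau}(v)\,w(v)\frac{\d v}v .
\]
The process $(M_{s,t}(v))_{t\ge s}$ is a martingale started at one, so $\E[\mathbf 1\{\tau\ge s\}M_{s,\tau}(v)|\calF_s]\le1$. As $A_s$ is $\calF_{s-1}$-measurable, conditioning on $\calF_{s-1}$ then replaces $X_s$ by $p_s$. Tonelli's theorem gives \eqref{eq:key}.
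\end{proof}

The reflection $(X,m,\theta)\mapsto(1-X,1-m,-\theta)$ preserves $W_t(\theta,m)$ and $f(\theta+\logit m)$. Any bound for the range $\theta\ge\log2$ which holds under all laws thus also holds for the range $\theta\le-\log2$.

\paragraph{The upper bound in Theorem~\ref{thm:up}.}
Since $f$ is bounded, Lemma~\ref{lem:nsm} shows that the range $|\theta|<\log2$ contributes at most $C$ to $\E U_\tau(\mu_\tau)$. For the other two ranges, take $w=1$. Then $\Omega\le1+1/a$ and $p_s/A_s\le1$, so $\E U_\tau(\mu_\tau)\le CH_T$ for all $\tau\le T$. Now apply Markov's inequality at the minimum of $T$ and the first crossing time of $1/\alpha$. If $a>2$, then $H_T$ is bounded, so $U/C$ is drift-proof.

\paragraph{Part (i) of Theorem~\ref{thm:repair}.}
We have $f(u)\le Ce^{-a|u|}$. Considering separately the cases $|\theta|<\log2$, $|\logit m|\le|\theta|/2$ and $|\logit m|>|\theta|/2$, we find that
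\[
\frac{f(\theta+\logit m)}{(1+|\logit m|)^\beta}\le Ce^{-a|\theta|/2}+\frac{2f(\theta+\logit m)}{(1+|\theta|)^\beta}\,\mathbf 1\{|\theta|\ge\log2\}.
\]
The first term is integrable and free of $m$, so it contributes at most $C$ by Lemma~\ref{lem:nsm}. For the second, we use reflection and Lemma~\ref{lem:key} with $w(v)=(1+\log v)^{-\beta}$, noting that $\theta\ge\log v$. It remains to bound the sum in \eqref{eq:key} by a constant on every path.

If $A>1$, then $\Omega(A)\le A^{-a}/a$. If $A\le1$, put $L=\log(1/A)$ and substitute $x=\log(vA)$. Since $1+L\le(1+L+x)(1+|x|)$ for $x\ge-L$,
\[
\Omega(A)=\int_{-L}^\infty\frac{\min\{e^x,e^{-ax}\}}{(1+L+x)^\beta}\,\d x\le\frac{C}{(1+\log(1/A))^{\beta}} .
\]
Let $N$ be the last $s\le T$ with $A_s\le1$. It exists because $A_1<1$. Bounding the term $s=N+1$ separately, the terms with $s>N$ sum to at most
\[
\frac1a\sum_{N<s\le T}\frac{A_s-A_{s-1}}{A_s^{1+a}}\le\frac1a\Big(1+\int_1^\infty x^{-1-a}\d x\Big)\le C.
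\]
For the other terms, let $S_s=\sum_{i\le s}p_i/A_i$, with $S_0=0$. Then $S_s\le s$. Also $p_i/A_i\le\log(A_i/A_{i-1})$ for $i\ge2$, so $\log(1/A_s)\ge S_N-S_s$ for $s\le N$. Hence every $x\in[S_{s-1},S_s]$ satisfies both $s\ge x$ and $1+\log(1/A_s)\ge S_N-x$. It follows that
\[
\sum_{s\le N}s^{-a/2}\frac{p_s}{A_s}\Omega(A_s)\le C\int_0^{S_N}x^{-a/2}(S_N-x)^{-\beta}\,\d x=C\,B\Big(1-\frac a2,\frac a2\Big).
\]
The integral does not depend on $S_N$ because $a/2+\beta=1$. \qed

\subsection{Proof of the lower bounds in Theorems~\ref{thm:up} and~\ref{thm:repair}}
\label{proof:lower}

We will use that $\int_0^xq\,\pi_a(\d q)\ge cx^{1+a}$ for $0<x\le1/8$.

\begin{lemma}\label{lem:attack}
There is a constant $c_0\in(0,1]$, depending only on $a$, with the following property. Let $N\ge1$ be an integer, and let $R\ge1$ and $\delta>0$ satisfy
\begin{equation}\label{eq:small}
\delta2^N\le\min\Big\{\frac{c_0N^{-a/2}}{R},\ \frac1{2\sqrt N}\Big\}.
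\end{equation}
Then there is a law under which, with probability at least $1-\exp(-c_0H_N/R)$, some $t\le2N$ satisfies $U_t(\mu_t)\ge R$ and $\delta/\sqrt N\le\mu_t\le1/2$.
\end{lemma}
\begin{proof}
For $s\le N$, put $r_s=\delta2^s$ and $\eps_s=c_0s^{-a/2}/R$. By \eqref{eq:small}, $r_s/\eps_s\le1$. As long as $s\le N$ and all earlier observations are zero, let $X_s=r_s/\eps_s$ with probability $\eps_s$, and $X_s=0$ otherwise. If the first nonzero observation occurs at time $s$, let the next $s$ observations all equal $y:=r_s/\sqrt s$. All remaining observations are zero. A nonzero observation occurs with probability $1-\prod_{s\le N}(1-\eps_s)\ge1-\exp(-c_0H_N/R)$.

Suppose that the first one occurs at time $s$, and let $m=\mu_{2s}$. Since $\sum_{i\le s}r_i\le2r_s$, we have $\sqrt s\,r_s\le2sm\le(\sqrt s+2)r_s$. Thus $m\ge\delta/\sqrt N$, and $m\le r_N\le1/2$. Moreover,
\[
\frac{X_s}{m}\ge\frac{2\sqrt s}{3\eps_s}\qquad\text{and}\qquad\frac ym\ge\frac{2\sqrt s}{\sqrt s+2}\ge2-\frac4{\sqrt s}.
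\]
Consider the product in \eqref{eq:up} at time $2s$, for $q\le1/(8\sqrt s)$. The $s-1$ zeros together contribute at least $(1-q)^s$. The observation $X_s$ contributes at least $qX_s/m$. Each of the last $s$ observations contributes at least
\[
(1-y)(1-q+qy/m)\ge(1-y)(1+q-4q/\sqrt s).
\]
Now $(1-q)(1+q-4q/\sqrt s)\ge1-q^2-4q/\sqrt s\ge1-2/(3s)$. By Bernoulli's inequality, $(1-2/(3s))^s\ge1/3$ and $(1-y)^s\ge1-\sqrt s\,r_s\ge1/2$. Therefore
\[
U_{2s}(\mu_{2s})\ge\frac{\sqrt s}{9\eps_s}\int_0^{1/(8\sqrt s)}q\,\pi_a(\d q)\ge\frac{c\,s^{-a/2}}{\eps_s}=\frac{cR}{c_0},
\]
where $c$ does not depend on $c_0$. Take $c_0=\min\{c,1\}$.
\end{proof}

\paragraph{The lower bound in Theorem~\ref{thm:up}.}
Apply Lemma~\ref{lem:attack} with $R=1/\alpha$, $N=\lfloor T/2\rfloor$ and $\delta$ small enough for \eqref{eq:small}. Since $T\le3N$, we have $H_N\ge H_T/3$, which gives the bound.

For independent observations, keep $r_s=\delta2^s$ but set $\eps_s=c_1\alpha s^{-a}$ for a constant $c_1\le1$. Choose $\delta$ so small that $r_T\le\eps_T$. Let $X_1,\dots,X_T$ be independent, with $X_s=r_s/\eps_s$ with probability $\eps_s$ and $X_s=0$ otherwise. If the first nonzero observation occurs at time $s$, then $\mu_s\le2r_s/s$ and
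\[
U_s(\mu_s)\ge\frac{s}{2\eps_s}\int_0^{1/(8s)}q(1-q)^{s-1}\pi_a(\d q)\ge\frac{c\,s^{-a}}{\eps_s}\ge\frac1\alpha,
\]
provided that $c_1\le c$. The miscoverage is thus at least $1-\exp(-c_1\alpha\sum_{s\le T}s^{-a})$, which tends to one when $a\le1$.

\paragraph{Part (ii) of Theorem~\ref{thm:repair}.}
Let $L$ be large and put $R=h(L)$. We may assume that $R\le L^2$, since otherwise the claim holds for large $L$. Take $N=\lfloor L/4\rfloor$ and $\delta=e^{-L/2}$. Then $\delta2^N\le e^{-L/4}$, so for large $L$ condition \eqref{eq:small} holds and $\delta/\sqrt N\ge e^{-L}$. On the event in Lemma~\ref{lem:attack}, we have $|\logit\mu_t|\le L$ and hence $U_t(\mu_t)\ge R\ge h(|\logit\mu_t|)$. The CS misses $\mu_t$ on this event, so
\[
\frac{c_0H_N}{h(L)}\le\log\frac1{1-\alpha}\le2\alpha .
\]
Since $H_N\ge N^{\beta}$, we conclude that $h(L)\ge cL^\beta/\alpha$. \qed

\end{document}
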